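\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}

\newcommand{\intint}[2]{\left[\!\left[#1,#2\right]\!\right]}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}

\title{One index for the time--signal trade-off in SBM type graphs with a fixed number of classes: a model-free algorithm and a low-degree lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

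\begin{document}

\maketitle

\begin{abstract}
We study the weighted Stochastic Block Model (SBM) on $N$ nodes with a fixed number of classes, whose proportions and mean matrix may depend on $N$. To every pair of classes and every computational budget $D$ we attach an explicit identifiability index, built from the connection profiles used by the Lloyd-SBM algorithm. Suppose that all classes have expected size at least $D\log^3N$ and that the weights have second moment at most $\sigma^2$. We give an algorithm, with running time $N^{O(D)}$ and no input other than the graph and $D$, which with high probability returns exact unions of classes and separates every pair whose index exceeds $\sigma\log^2N$. Conversely, for Bernoulli, Poisson or equal-variance Gaussian weights of variance at least $\sigma_0^2$, polynomials of degree $D$ cannot estimate any partition of the classes that separates a pair whose index is small compared with $\sigma_0$. When $\sigma$ and $\sigma_0$ are comparable, the two bounds match up to a factor $O(\log^2N)$ for each individual model and each budget in this range, from polynomial to subexponential time.
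\end{abstract}

\tableofcontents

\section{Introduction}

In many interaction networks, individuals fall into a few roles, and the way two individuals interact depends mostly on their roles. The \textit{stochastic block model} (SBM) \cite{HLL} is the standard description of such data. Roles need not be dense communities, and they need not have comparable sizes: a herd may contain a few leaders and many followers. One would like to know which roles can be recovered from the graph, at what computational cost, and whether this requires a model for the edge weights.

Cloez, Cotil, Menassol and Verzelen \cite{CCMV} proposed a model-free method, Lloyd-SBM, which repeatedly compares the \textit{profiles} of the nodes, that is, their average weights to and from each current cluster. They prove that a global minimizer of the associated loss is consistent, provided that it is itself balanced and identifiable. Their setting has bounded weights, classes of linear size and a fixed matrix in which any two classes differ by a row or a column. They also use an empirical index to measure identifiability, and they mention splitting techniques and the choice of the number of classes as further directions. This raises two questions. What is the right quantitative index of identifiability? And how much can be learned from profiles, compared with any other method of the same cost?

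For classes of linear size, exact recovery is well understood: Abbe and Sandon \cite{AS1,AS2} found the sharp threshold and reached it without knowing the parameters, and optimal error rates continue to be obtained for practical methods \cite{LWY}. For small classes, guarantees mostly concern assortative models with a single between-class probability \cite{ACX,JHDF,MPZ,GD}. Sufficient conditions for general directed models are given in \cite{AQ}.

Small classes also make the problem computationally hard, since the planted clique is a special case. The usual evidence for hardness is the failure of low-degree polynomials \cite{HS,SW}, where degree $D$ stands for running time $N^{D}$, up to logarithmic factors in $D$. Lower bounds for estimation have been proved one model at a time: planted submatrices and dense subgraphs \cite{SW,SoW}, symmetric block models \cite{SoW,CMSW}, sparse clustering and biclustering \cite{EGV}; see also \cite{Li}. The trade-off between time and signal is known for sparse PCA and planted submatrices \cite{DKWB,SoW}. Some of these results have sharp constants or a growing number of classes, which we do not attempt. Closest in spirit to our work, \cite{YZZ,BB} seek a short list of statistics that is optimal for a whole family of graphs. They consider detection by polynomials of constant degree, and \cite{BB} covers four particular families of SBMs.

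In this work we treat recovery for an arbitrary matrix with a fixed number of classes. We define an index $\Lambda_D(p,p')$ between two classes, for each budget $D$, and prove two theorems.
\begin{itemize}
\item If the weights have second moment at most $\sigma^2$ and all classes have expected size at least $D\log^3N$, a single profile-based algorithm of cost $N^{O(D)}$ exactly separates all pairs of classes with $\Lambda_D(p,p')\ge\sigma\log^2N$ (Theorem~\ref{thm:upper}). It needs no initialization and no parameter of the model, not even $\sigma$ or the number of classes.
\item For Bernoulli, Poisson and equal-variance Gaussian weights of variance at least $\sigma_0^2$, polynomials of degree $D$ fail when $\Lambda_D(p,p')$ is a small constant multiple of $\sigma_0$ (Theorem~\ref{thm:lower}). There is no logarithmic loss in this direction.
\end{itemize}
When $\sigma/\sigma_0$ is bounded, this locates the threshold of every such model up to $O(\log^2N)$, in the low-degree sense. To our knowledge, no such description was available for three classes of arbitrary sizes, even for polynomial time.

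The proofs have two main ingredients. The first reduces the infinite family of iterated profiles to a bounded one. It combines the Nagata--Higman theorem \cite{Hig} with the Cayley--Hamilton theorem, as is classical in the invariant theory of matrices \cite{Pro}. The second is an expansion which resamples the labels one at a time. It follows the scheme of Sohn and Wein \cite{SoW}, in which a correlation is bounded by the norm of a dual certificate, and it produces such a certificate for every SBM. It avoids the factorial growth of the cumulants of \cite{SW}, which is why the dependence on $D$ is tight. Several other ideas are borrowed: the role of trees in colour refinement \cite{Dvo} and in low-degree estimation \cite{MW}, power iteration along self-avoiding walks \cite{HS}, enumeration of seed sets \cite{AKS,DKWB}, and the median of means \cite{NY}.

\textbf{Outline}. Section~\ref{sec:main} defines the index and the algorithm and states both theorems. Section~\ref{sec:app} applies them to rare roles, including the fixed-matrix setting of \cite{CCMV} with classes of sublinear size. Section~\ref{sec:disc} discusses their limits. The proofs are in Appendices~\ref{app:upper}, \ref{app:lower} and \ref{app:cor}.

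\section{Profile algorithms for the SBM problem}\label{sec:main}

We first measure how much signal remains once the classes are known up to a coarser partition. We then describe an algorithm which refines its partition as long as this signal is large, and we show that low-degree polynomials make no progress when it is small.

\subsection{Identifiability rewritten in terms of profiles}

The labels $z_1,\dots,z_N\in\intint{1}{K}$ are independent with law $(\alpha_p)_p$, and $n_p=N\alpha_p>0$ is the expected size of class $p$. Given $z$, the real weights $X_{ij}$, $i\neq j$, are independent. The law of $X_{ij}$ depends only on $(z_i,z_j)$ and has mean $P_{z_iz_j}$. We also allow undirected graphs, where $X_{ij}=X_{ji}$ and the weights with $i<j$ are independent; all proofs cover both cases. The number $K$ is fixed. Everything else, including the integer budget $D\geq1$, may depend on $N$.

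\begin{ass}\label{ass:moment}
There are $c_0\in\R$ and $\sigma>0$ such that $\E[(X_{ij}-c_0)^2\mid z]\le\sigma^2$ for all $i\ne j$.
\end{ass}

\begin{ass}\label{ass:size}
For all $p\in\intint{1}{K}$, we have $n_p\ge D\log^3N$.
\end{ass}

Let $\cC$ be a partition of $\intint{1}{K}$. We call its elements \textit{cells}, and say that node $i$ lies in the cell $C$ if $z_i\in C$. For $p\in C$, set
$$
n_C=\sum_{p'\in C}n_{p'},\qquad \beta_p=\frac{n_p}{n_C},\qquad w_p=\beta_p\sqrt{n_C}.
$$
A \textit{type} is a triple $e=(C,B,\pm)$ made of two cells, possibly equal, and a direction. For $i$ in $C$ and $j$ in $B$, let $X^e_{ij}$ be $X_{ij}$ if the direction is $+$, and $X_{ji}$ otherwise. Define $P^e_{pq}$ for $p\in C$ and $q\in B$ in the same way. The reverse type is $\bar e=(B,C,\mp)$. There is a unique decomposition
\begin{equation}\label{eq:anova}
P^e_{pq}=\overline P^{\,e}+a^e_p+a^{\bar e}_q+Q^e_{pq}
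\end{equation}
in which $a^e$, $a^{\bar e}$ and all rows and columns of $Q^e$ have mean zero under $\beta$. Note that $Q^{\bar e}$ is the transpose of $Q^e$. For $\phi\in\R^B$ and $p\in C$, let
$$
A_e\phi(p)=\sum_{q\in B}w_qQ^e_{pq}\,\phi(q).
$$
The operator $A_e$ vanishes on constants.

A \textit{tree} rooted in $C$ is an expression $T=(e;T_1,\dots,T_k)$, where $e=(C,B,\pm)$, $k\ge0$, and $T_1,\dots,T_k$ are trees rooted in $B$. Its size is $|T|=1+\sum_l|T_l|$. When $k=0$ we write $T=e$. The \textit{profile} $f_T\in\R^C$ is defined by
$$
f_e=\sqrt{n_B}\;a^e,\qquad f_T=A_e\left(f_{T_1}\cdots f_{T_k}\right)\quad\text{if }k\ge1,
$$
where the product is pointwise. Thus $f_e$ is the expected gap between the average weight from a node to $B$ and the same average over the cell of that node, multiplied by $\sqrt{n_B}$. This gap is the residual in the loss of \cite{CCMV}. Larger trees repeat the operation, with the nodes of $B$ weighted by their own profiles.

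The index of the partition $\cC$ is
\begin{equation}\label{eq:index}
\Lambda_D(\cC)=\max\left\{\ \sup_T\|f_T\|_\infty^{1/|T|},\ \ \max_{e,p,q}\ |Q^e_{pq}|\sqrt{(w_p\vee\sqrt D)(w_q\vee\sqrt D)}\ \right\},
\end{equation}
and the index of two distinct classes is
$$
\Lambda_D(p,p')=\min\left\{\Lambda_D(\cC)\ \middle|\ p\text{ and }p'\text{ belong to the same cell of }\cC\right\}.
$$
These quantities are homogeneous of degree one in $P$. We have $\Lambda_D(\cC)=0$ exactly when $P$ is constant on each product of two cells. Hence $\Lambda_D(p,p')>0$ exactly when $p$ and $p'$ differ by a row or a column of $P$, which is the identifiability condition of \cite{CCMV}. By Lemma~\ref{lem:small}, the supremum in \eqref{eq:index} can be restricted to trees of size at most $2^{2^K}$, at the cost of a factor depending only on $K$.

\subsection{The Split-SBM algorithm}\label{sec:algo}

Let $L=\lceil100\log N\rceil$ and $d=\lceil D/L^2\rceil$. A round of the algorithm starts from a partition of the nodes, whose parts we again call cells. A cell $C$ with $N_C$ nodes is cut, in the order of the indices, into $3L^2$ disjoint \textit{groups}. Each group consists of $m_C=\lfloor N_C/(6L^2)\rfloor$ disjoint pairs of nodes, and leftover nodes belong to no group. The groups are dealt into $L$ \textit{families}. Each family receives $2L$ training groups and $L$ test groups from every cell.

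A \textit{score} on a cell assigns to a node a number computed from its weights to some training groups. Given a type $e=(C,B,\pm)$, a score $h$ on $B$ and a group $G$ of $B$ not used in $h$, we define two scores on $C$ by
\begin{equation}\label{eq:step}
\Phi^G_e\varnothing(i)=\frac1{\sqrt{m_B}}\sum_{(j,j')\in G}X^e_{ij},\qquad
\Phi^G_eh(i)=\frac1{2\sqrt{m_B}}\sum_{(j,j')\in G}\left(X^e_{ij}-X^e_{ij'}\right)\left(h(j)-h(j')\right).
\end{equation}
The first, attached to the empty score $\varnothing$, is a rescaled Lloyd-SBM profile. The second is its version weighted by $h$. We omit $G$ when it is the next training group not yet used in the current construction. Different constructions may reuse the same groups.

A \textit{test} gives $L$ numbers $Y_{i1},\dots,Y_{iL}$ to each node $i$ of $C$ outside the family. It \textit{separates} two such nodes $i,i'$ if $Y_{ir}>Y_{i'r}$ for at least $3L/4$ indices $r$, or if the same holds with $i$ and $i'$ exchanged. The test $(e,h)$ is $Y_{ir}=\Phi_e^{G_r}h(i)$, where $G_1,\dots,G_L$ are the test groups of $B$ in the family. For every type $e=(C,B,\pm)$, each family runs the following tests.

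\begin{description}
\item[(T1) Trees.] For each tree $T=(e;T_1,\dots,T_k)$ of size at most $\log\log N$, build $h_T=\Phi_eg_T$ recursively. Here $g_T=\varnothing$ if $k=0$, and otherwise $g_T=\prod_l(h_{T_l}-\bar h_{T_l})$. The scores $h_{T_l}$ are built on disjoint groups, and the bar denotes the average over a new training group of $B$. Run the test $(e,g_T)$, and the analogous test for every subtree met in this construction.

\item[(T2) Pivots.] For each node $o$ of the first training group of $C$, let $h_1(j)=X^e_{oj}$ and $h_{t+1}=\Phi_{e_t}h_t$, where $e_t=e$ for odd $t$ and $e_t=\bar e$ for even $t$. Run the tests $(e_t,h_t)$ for $t\le L$.

\item[(T3) Direct seeds (only if $d\ge2$).] Take a training group of $C$ and a different training group of $B$. A candidate consists of $dL^2$ disjoint pairs $(o_a,o'_a)$ of nodes of the first group and $L$ disjoint sets $J_b$ of $dL$ nodes of the second. Select a candidate maximizing the median over $(a,b)$ of
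$$
\frac1{dL}\sum_{j\in J_b}\left(X^e_{o_aj}-X^e_{o'_aj}\right).
$$
For each $b$, split the selected $J_b$ uniformly at random into $L$ sets $J_{br}$ of size $d$, and run the test $Y_{ir}=d^{-1/2}\sum_{j\in J_{br}}X^e_{ij}$.

\item[(T4) Two-step seeds (only if $d\ge2$).] Take two groups as in (T3). A candidate consists of $2d$ disjoint pairs $(o_a,o'_a)$ of nodes of the first group. It defines the scores
$$
h(j)=\frac1{\sqrt d}\sum_{a\le d}\left(X^e_{o_aj}-X^e_{o'_aj}\right),\qquad \tilde h(j)=\frac1{\sqrt d}\sum_{a>d}\left(X^e_{o_aj}-X^e_{o'_aj}\right).
$$
Cut the second group into $dL$ blocks of $\lfloor m_B/(dL)\rfloor$ pairs $(j,j')$, and average the quantity $\frac12(h(j)-h(j'))(\tilde h(j)-\tilde h(j'))$ over each block. Select a candidate maximizing the median of these averages, and run its test $(e,h)$.
\end{description}

\begin{algorithm}[!ht]
\caption{The Split-SBM algorithm}\label{alg:split}
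\begin{algorithmic}[1]
\Require the weights $X$, a budget $D\ge1$
\State Put all nodes in one cell
\Repeat
\State Form the groups and families, and run (T1)--(T4) in every family
\State Link two nodes of the same cell if no test separates them
\State Replace the cells by the connected components of these links
\Until{the cells are unchanged, or a cell is too small to form the groups and candidates}
\end{algorithmic}
\end{algorithm}

\subsection{Exact recovery by the related estimator}

For two nodes of the same class, the differences $Y_{ir}-Y_{i'r}$ are conditionally independent and symmetric. A test therefore almost never separates them, whatever the law of the weights. The difficulty is to show that some test does cut a cell whenever the index is large.

\begin{thm}[Model-free exact recovery]\label{thm:upper}
For every $K$ there is $N_0$ such that, for $N\ge N_0$ and under Assumptions~\ref{ass:moment} and \ref{ass:size}, the following holds with probability at least $1-N^{-2}$.
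\begin{enumerate}
\item Every cell returned by Algorithm~\ref{alg:split} is exactly a union of classes.
\item The corresponding partition $\widehat\cC$ of $\intint{1}{K}$ satisfies $\Lambda_D(\widehat\cC)<\sigma\log^2N$. In particular, two classes with $\Lambda_D(p,p')\ge\sigma\log^2N$ are in different cells. If this inequality holds for all pairs, the algorithm returns $K$ and the labels, up to a permutation.
\item The algorithm uses at most $K$ rounds and $N^{O(D)}$ arithmetic operations. If $D\le L^2$, it uses $N^{3+o(1)}$ operations.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:upper}.

\subsection{The low-degree lower bound}

We now reveal the cell of every node to the statistician, who also knows all the parameters, and ask whether anything more can be learned about the labels.

\begin{ass}\label{ass:family}
Given $z$, the weights are all Bernoulli, all Poisson, or all Gaussian with a common variance. Their variances are at least $\sigma_0^2>0$.
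\end{ass}

\begin{thm}[Failure of low-degree polynomials]\label{thm:lower}
Suppose that Assumption~\ref{ass:family} holds, and let $\cC$ be a partition with $n_C\ge D$ for all its cells. Condition on any assignment of the nodes to the cells in which each cell $C$ has $N_C\le2n_C$ nodes. Then, for every function $x$ of $(z_1,z_2)$ and every polynomial $f$ of degree at most $D$ in the weights,
$$
\left|\Cov(x,f(X))\right|\ \le\ 200\,K^{3/2}\ \frac{\Lambda_D(\cC)}{\sigma_0}\ \sqrt{\Var(x)\Var(f(X))}.
$$
\end{thm}

The proof is given in Appendix~\ref{app:lower}. Under Assumption~\ref{ass:size}, the condition on $N_C$ holds with probability tending to one. Suppose that $\Lambda_D(p,p')=o(\sigma_0)$, let $\cC$ attain this index, and let nodes $1$ and $2$ lie in the cell containing $p$ and $p'$. For any partition of the classes which separates $p$ from $p'$, the indicator that $z_1$ and $z_2$ are in the same part is not constant. Theorem~\ref{thm:lower} says that no polynomial of degree $D$ explains a non-vanishing fraction of its variance.

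\begin{rem}
The two theorems match up to $O(\log^2N)$ whenever $\sigma/\sigma_0$ is bounded. This covers Bernoulli and Poisson weights whose means are at most $1/2$ and all of the same order, however sparse the graph. It also covers Gaussian weights whose means differ by $O(\sigma_0)$. Since $\Lambda_D\le\Lambda_{D'}\le\sqrt{D'/D}\,\Lambda_D$ for $D'\ge D$, logarithmic factors in the correspondence between degree and time move the threshold only by logarithmic factors.
\end{rem}

\section{Applications to the inference of rare roles}\label{sec:app}

\subsection{Two known thresholds}

Take two equally likely classes with $P_{11}=P_{22}=P_{12}+\Delta=P_{21}+\Delta$. All profiles vanish, and $\Lambda_D(1,2)\asymp|\Delta|\sqrt N$ for every $D\le N$. This is the Kesten--Stigum scale, and a larger budget does not change it.

Now let class $1$ have expected size $k\le N/2$, and let $P$ be constant except that $P_{11}$ is raised by $\Delta>0$. For the one-cell partition we have $Q^e=\Delta uu^\top$ and $f_e=(\Delta k/\sqrt N)\,u$, where $u=(1-k/N,-k/N)$. Moreover $\|A_e\phi\|_\infty\le(2\Delta k/\sqrt N)\|\phi\|_\infty$. Therefore, for $D\le k$,
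$$
\Lambda_D(1,2)\asymp\Delta\max\left(k/\sqrt N,\sqrt D\right).
$$
This is the known trade-off for a planted submatrix \cite{DKWB,SoW}.

\subsection{A role defined by a preference}

The next example shows that iterated profiles cannot be removed from \eqref{eq:index}. Consider a Bernoulli SBM with a rare class $0$ of expected size $\sqrt N$ and two equally likely classes $+$ and $-$. Let $s_0=0$, $s_\pm=\pm1$ and
$$
P_{pq}=\frac12+N^{-1/3}\left(\1_{p=0}\,s_q+s_p\,\1_{q=0}\right)+N^{-7/12}(s_p+s_q).
$$
The rare individuals have an average degree, and differ from the others only by preferring $+$ to $-$.

For the one-cell partition and $D=1$, both $\|f_e\|_\infty$ and the second term of \eqref{eq:index} are of order $N^{-1/12}$. However, $f_e\sim N^{-1/12}s$ gives $f_{(e;e)}(0)\sim N^{1/12}$. The partition with cells $\{0,+\}$ and $\{-\}$ has a profile $f_e$ of order $N^{1/6}$, and so does its mirror image. By Theorem~\ref{thm:upper}, the rare class is recovered exactly in polynomial time.

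For the partition with cells $\{0\}$ and $\{+,-\}$, all matrices $Q^e$ vanish and the index is of order $N^{-1/12}$. By Theorem~\ref{thm:lower}, polynomials of degree at most $\sqrt N$ cannot estimate the two large classes. One can thus identify every individual who prefers one group to the other, while the groups themselves stay hidden.

\subsection{A fixed matrix with classes of sublinear size}

Consider Bernoulli weights with a fixed matrix $P\in(0,1)^{K\times K}$. Let $n_p=N^{b_p+o(1)}$, with fixed exponents $b_p\in(0,1]$ such that $2b_p\ne b_q$ for all $p,q$. Given a partition, call a class $q$ in the cell $B$ \textit{visible} if $2b_q>\max_{q'\in B}b_{q'}$. Call the partition \textit{blocking} if $P_{pq}=P_{p'q}$ and $P_{qp}=P_{qp'}$ whenever $p,p'$ share a cell and $q$ is visible.

\begin{cor}\label{cor:fixed}
In this setting, with probability tending to one, Algorithm~\ref{alg:split} with $D=1$ exactly separates any two classes that share no cell of a blocking partition. Conversely, let $\cC$ be blocking, and condition on its cells as in Theorem~\ref{thm:lower}. There is $c>0$ such that, for large $N$, every function $x$ of $(z_1,z_2)$ and every polynomial $f$ of degree at most $c\log^2N$ satisfy
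$$
|\Cov(x,f(X))|\le N^{-c}\sqrt{\Var(x)\Var(f(X))}.
$$
\end{cor}

If all classes have linear size, they are all visible, and we find again the identifiability condition of \cite{CCMV}. In general, visibility is relative to the current cell, so one split can make the next one possible. For example, take $b=(1,0.6,0.35)$ and a symmetric matrix with $P_{21}=P_{31}\ne P_{11}$ and $P_{22}=P_{23}\ne P_{33}$. Only the partition into singletons is blocking. All three classes are recovered, although the third is much smaller than $\sqrt N$ and differs from the second only by its internal edges.

\section{Discussion}\label{sec:disc}

The profiles of \cite{CCMV} lead to a complete list of statistics, once they are iterated, multiplied together and started from pivots or seeds. Under Assumptions~\ref{ass:moment}--\ref{ass:family} with $\sigma/\sigma_0$ bounded, low-degree polynomials which know all the parameters can improve on this model-free list by at most a factor $O(\log^2N)$ in the signal.

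These results have limits. Theorem~\ref{thm:lower} is a statement about polynomials, and is only evidence as far as general algorithms are concerned. The threshold $N_0$ grows very quickly with $K$, and Algorithm~\ref{alg:split} is designed for the proof: we make no claim about its behaviour on small graphs. The index uses only the means of the weights and a single noise level. For other laws, or for blocks whose densities have different orders, better methods may exist. Finally, Assumption~\ref{ass:size} keeps the budget below the size of the smallest class. It would be interesting to remove this restriction, to let $K$ grow, and to close the logarithmic gap.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The decisions of the algorithm do not change under an increasing affine transformation of the weights, so we take $c_0=0$ and $\sigma=1$. Then $|P_{pq}|\le1$. By \eqref{eq:anova},
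\begin{equation}\label{eq:residual}
a^e_p+Q^e_{pq}=P^e_{pq}-\sum_{p'\in C}\beta_{p'}P^e_{p'q}.
\end{equation}
The right-hand side is at most $2$ in absolute value, and $Q^e_{pq}$ is obtained by centring it in $q$. Hence $|Q^e_{pq}|\le4$ and $\sum_q\beta_q(Q^e_{pq})^2\le4$. Throughout this appendix $N$ is large, implicit constants depend only on $K$, and
$$
\kappa=40K^2,\qquad \rho=9K+2K\kappa^2,\qquad c_1=40K\kappa^2.
$$

\subsection{Reduction to small trees}

We extend vectors and matrices by zero outside their cells, and equip $\R^K$ with the norm $\|\phi\|_w^2=\sum_p(w_p\vee1)\phi(p)^2$, which dominates $\|\phi\|_\infty^2$. For the associated operator norm,
\begin{equation}\label{eq:opnorm}
\|\mathrm{diag}(\phi)\|_w=\|\phi\|_\infty,\qquad \|A_e\|_w\le K\max_{p,q}|Q^e_{pq}|\sqrt{(w_p\vee1)(w_q\vee1)}.
\end{equation}
The next lemma remains valid if the $n_C$ are replaced by any positive numbers in the definitions of $w_p$ and $f_e$.

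\begin{lem}\label{lem:small}
Let $t_K=2^{2^K}$. There is $\delta=\delta(K)\in(0,1]$ with the following property. If $b>0$, $\|A_e\|_w\le b$ for all $e$, and $\|f_T\|_\infty\le b^{|T|}$ whenever $|T|\le t_K$, then $\|f_T\|_\infty\le(b/\delta)^{|T|}$ for every tree $T$.
\end{lem}

\begin{proof}
Let $r=2^K$. We first shorten products of $r$ matrices. The Nagata--Higman theorem \cite{Hig} states that, in an associative algebra over a field of characteristic zero in which $y^K=0$ for all $y$, every product of $2^K-1$ elements is zero. Apply it to the free algebra without unit, modulo the ideal generated by the $K$-th powers. This gives an identity in non-commuting variables, depending only on $K$,
$$
y_1\cdots y_r=\sum_j u_j\,v_j^K\,u'_j,
$$
where $u_j,v_j,u'_j$ are polynomials and $v_j$ has no constant term.

Let $M_1,\dots,M_r$ be $K\times K$ matrices with $\|M_k\|_w\le\delta\le1$. In an orthonormal basis for $\|\cdot\|_w$, their entries are at most $\delta$ in absolute value. Substitute $y_k=t_kM_k$, with scalar indeterminates $t_k$. The Cayley--Hamilton theorem gives $v_j^K=\sum_{i=1}^K\chi_{ij}v_j^{K-i}$, where each scalar $\chi_{ij}$ is a polynomial without constant term in the entries of the $t_kM_k$. Taking the coefficient of $t_1\cdots t_r$, we obtain
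\begin{equation}\label{eq:shorten}
M_1\cdots M_r=\sum_\omega c_\omega M_\omega,\qquad\sum_\omega|c_\omega|\le C_K\delta.
\end{equation}
Each $M_\omega$ is the product, in some order, of a proper subfamily of $M_1,\dots,M_r$. We fix $\delta=\min(1,1/C_K)$.

Multiply $P$ by $\delta/b$. Then $\|A_e\|_w\le\delta$, and $\|f_T\|_\infty\le\delta$ for $|T|\le t_K$. It suffices to prove that $\|f_T\|_\infty\le\delta$ for all $T$. Let $T$ be a counterexample of smallest size. Descend from its root to a leaf, always choosing a largest subtree. This writes $f_T=M_1\cdots M_sf_{e'}$, where each $M_k$ is an operator $A_e$ or the matrix $\mathrm{diag}(f_{T'})$ of a smaller tree. By \eqref{eq:opnorm}, $\|M_k\|_w\le\delta$. A step with $k$ subtrees contributes $k$ matrices and divides the size by at most $k+1\le2^k$. Hence $2^s\ge|T|>t_K$, and $s>r$.

Apply \eqref{eq:shorten} to the first $r$ matrices. Each vector $M_\omega M_{r+1}\cdots M_sf_{e'}$ is either zero or a non-empty pointwise product of profiles, because this set of vectors is stable under every $M_k$. The total size of these profiles is less than $|T|$, since at least one matrix was removed. By minimality, the vector has supremum norm at most $\delta$. Therefore $\|f_T\|_\infty\le C_K\delta^2\le\delta$, a contradiction.
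\end{proof}

\subsection{From promising tests to exact splits}\label{sec:round}

Fix a partition $\cC$ of $\intint{1}{K}$, and consider one round started from the corresponding partition of the nodes. We condition on the cell of every node and assume that $N_C\ge n_C/2$ for all $C$. The groups are then deterministic, the labels are independent with law $\beta$ in each cell, and $m_C\ge n_C/(16L^2)$.

The \textit{data} of a family are the labels of its nodes, the weights between its nodes and its random splits in (T3). The data of different families are independent. For one family, let $\cG$ be generated by the labels of its training nodes and the weights between them. Call a test on the cell $C$ \textit{promising} if there are $\cG$-measurable $\mu\in\R^C$ and $v\ge0$ such that, for a node $i$ outside the family and all $p,r$,
\begin{equation}\label{eq:promising}
\E\left[(Y_{ir}-\mu(p))^2\mid\cG,\ z_i=p\right]\le v^2\qquad\text{and}\qquad\max\mu-\min\mu>\kappa v.
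\end{equation}

\begin{prop}\label{prop:promising}
If $\Lambda_D(\cC)\ge\log^2N$, each family has a promising test with probability at least $1/2$.
\end{prop}

We prove this proposition in Section~\ref{sec:exist}. Let us first deduce the theorem from it.

\medskip\textbf{No class is cut.} Given the data of its family, every test has the form $Y_{ir}=\sum_jc_{rj}X^e_{ij}$, where the vectors $c_1,\dots,c_L$ have disjoint supports inside the family. Condition also on the labels of two outside nodes $i,i'$. The differences $Y_{ir}-Y_{i'r}$ are then independent in $r$, and they are symmetric if $z_i=z_{i'}$. In that case, by Hoeffding's inequality, the test separates $i$ and $i'$ with probability at most $2\exp(-L/8)\le2N^{-12}$. There are $(\log N)^{O(1)}$ trees in (T1), and therefore $N^{1+o(1)}$ tests in all. With probability $1-O(N^{-8})$, no two nodes of the same class are separated, and the new cells are unions of classes.

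\medskip\textbf{A cell is cut if $\Lambda_D(\cC)\ge\log^2N$.} For a test on $C$, let $\pi_r(p,p')$ be the probability that $Y_{ir}\le Y_{i'r}$, given the data of the family, $z_i=p$ and $z_{i'}=p'$. Call the test \textit{sharp} if $C$ has a cut into non-empty sets $C_+,C_-$ such that
$$
\frac1L\sum_{r=1}^L\pi_r(p,p')\le\frac1{20}\qquad\text{for all }p\in C_+,\ p'\in C_-.
$$
If a family has a promising test, choose one in a $\cG$-measurable way, and cut $C$ at the largest gap between consecutive values of $\mu$. This gap exceeds $\kappa v/K$. Chebyshev's inequality gives $\E[\pi_r(p,p')\mid\cG]\le8K^2/\kappa^2$ across the cut. By Markov's inequality and a union bound over $(p,p')$, the test is sharp with conditional probability at least $1-160K^4/\kappa^2=0.9$.

The families thus contain a sharp test independently, each with probability at least $0.45$. By Hoeffding's inequality, at least $L/4$ of them do, with probability at least $1-N^{-8}$. There are at most $3^K$ possible pairs $(C_+,C_-)$, so three families have sharp tests with the same cut. Given the data of its family, a sharp test fails to separate two given outside nodes across its cut with probability at most $\exp(-2L/25)\le N^{-8}$. We choose one sharp test and one cut per family, and take a union bound over the families and the pairs of nodes. Any two nodes lie outside one of the three families. So, with probability $1-O(N^{-5})$, all pairs of nodes across the common cut are separated.

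\medskip\textbf{Conclusion.} By Assumption~\ref{ass:size} and Chernoff's inequality, each class $p$ has at least $n_p/2$ nodes with probability $1-O(N^{-5})$. We may draw the random splits in advance for each of the at most $K^K$ partitions $\cC$, and take a union bound over them. With probability at least $1-N^{-2}$, both conclusions above then hold for all $\cC$. On this event, every round starts and ends with unions of classes, and the algorithm can only stop at a partition with $\Lambda_D<\log^2N$. This proves the first two statements, and there are at most $K$ rounds.

Each of the $N^{1+o(1)}$ tests costs $N^{2+o(1)}$ operations. If $D\le L^2$, then $d=1$ and nothing else is computed. If $d\ge2$, then $dL^2\le2D$, so (T3) and (T4) examine $N^{O(D)}$ candidates. This proves the third statement. \qed

\subsection{One profile step and one selection step}

\textit{In the rest of this appendix, $w_p$, $A_e$ and $f_T$ are computed with $m_C$ in place of $n_C$}, the proportions $\beta_p$ being unchanged.

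Let $h$ be a score. We call \textit{past} the labels and mutual weights of the groups used so far in its construction. For a node $j$ outside these groups, and with expectations conditional on the past, set
$$
\phi_h(q)=\E[h(j)\mid z_j=q]-\E[h(j)],\qquad W_h=\max_q\ \E\left[(h(j)-\E[h(j)])^2\mid z_j=q\right].
$$
Then $\|\phi_h\|_\infty^2\le W_h$ and $\Var h(j)\le W_h$. For the empty score, we use the conventions $W_\varnothing=1$ and $A_e\phi_\varnothing=f_e$. We say that $h$ is \textit{strong} for $e$ if $\|A_e\phi_h\|^2_\infty>2\kappa^2W_h$.

\begin{lem}\label{lem:step}
Let $h'=\Phi_eh$. Conditionally on the past of $h$:
\begin{enumerate}
\item[(a)] $\E\,\phi_{h'}=A_e\phi_h$ and $\Var\phi_{h'}(p)\le2W_h\sum_q\beta_q(Q^e_{pq})^2$;
\item[(b)] if $h$ is not strong for $e$, then $\E\,W_{h'}\le\rho W_h$;
\item[(c)] if $h$ is strong for $e$, then the test $(e,h)$ is promising.
\end{enumerate}
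\end{lem}

\begin{proof}
Suppose that $h\neq\varnothing$. In a new group, the variables $(z_j,h(j))$ are independent and identically distributed. By \eqref{eq:residual},
$$
\phi_{h'}(p)=\frac1{2\sqrt{m_B}}\sum_{(j,j')}\left(Q^e_{pz_j}-Q^e_{pz_{j'}}\right)\left(h(j)-h(j')\right).
$$
Its mean is $\sqrt{m_B}\Cov(Q^e_{pz_j},h(j))=A_e\phi_h(p)$. Its variance is at most $\E[(Q^e_{pz_j})^2(h(j)-h(j'))^2]$, and $\E[(h(j)-h(j'))^2\mid z_j]\le2W_h$. This proves (a).

Given $z_i$ and the past of $h'$, the variance of $h'(i)$ is at most $\frac1{2m_B}\sum_{(j,j')}(h(j)-h(j'))^2$, whose mean is at most $W_h$. Hence, by (a),
$$
\E\,W_{h'}\le W_h+\sum_p\E\,\phi_{h'}(p)^2\le W_h+K\left(\|A_e\phi_h\|_\infty^2+8W_h\right),
$$
which proves (b).

Given $\cG$ and $z_i=p$, the variable $Y_{ir}$ is a sum of independent and identically distributed terms. Its mean $\mu(p)$ equals $A_e\phi_h(p)$ plus a constant. Its variance is at most $\frac14\E[(X^e_{ij}-X^e_{ij'})^2(h(j)-h(j'))^2]\le2W_h$. Since $A_e\phi_h$ has mean zero under $\beta$, we have $\max\mu-\min\mu\ge\|A_e\phi_h\|_\infty$. This proves (c).

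If $h=\varnothing$, then $\phi_{h'}(p)=f_e(p)+m_B^{-1/2}\sum_{(j,j')}Q^e_{pz_j}$, and the two conditional variances used in (b) and (c) are at most $1$. The same arguments apply.
\end{proof}

\begin{lem}\label{lem:select}
Let $k\geq1$. Consider at most $N^{4k}$ candidates, each with $kL$ independent estimates of variance at most $v^2$. Suppose that all the estimates of some candidate have mean at least $y$. With probability at least $1-N^{-8}$, any candidate with the largest median has an estimate of mean at least $y-4v$.
\end{lem}

\begin{proof}
Call an estimate accurate if it is within $2v$ of its mean, which has probability at least $3/4$. By Hoeffding's inequality, every candidate has a strict majority of accurate estimates, except with probability $N^{4k}\exp(-kL/8)\le N^{-8}$. The largest median is then at least $y-2v$. A candidate attaining it has at least half of its estimates at or above $y-2v$, and one of these is accurate.
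\end{proof}

\subsection{Proof of Proposition~\ref{prop:promising}}\label{sec:exist}

Replacing $n_C$ by $m_C$ multiplies $w_p$ by at least $(4L)^{-1}$, and multiplies $f_T$ by a scalar which is at least $(4L)^{-|T|}$. Moreover $\sqrt d\ge\sqrt D/L$. The hypothesis $\Lambda_D(\cC)\ge\log^2N$ therefore gives
\begin{equation}\label{eq:reduced}
\max\left\{\sup_T\|f_T\|_\infty^{1/|T|},\ \max_{e,p,q}|Q^e_{pq}|\sqrt{(w_p\vee\sqrt d)(w_q\vee\sqrt d)}\right\}\ge\frac{\log N}{500}.
\end{equation}
The number of nodes of class $p$ in a given group of its cell is binomial, with mean at least $n_p/(8L^2)$. By Assumption~\ref{ass:size}, this mean divided by $D$ tends to infinity. So, with probability $1-o(1)$, each group from which pivots or candidates are drawn contains at least $2D$ nodes of every class of its cell. In Cases 1--4, we condition on the labels of the one or two such groups involved, and assume that this holds. We write $Q=Q^e$, with $e=(C,B,\pm)$.

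A pivot of class $r$ gives $W_{h_1}\le4$ and $\phi_{h_1}=\phi^r:=a^{\bar e}+Q_{r\cdot}$. Since $Q_{r\cdot}=\phi^r-\sum_{r'}\beta_{r'}\phi^{r'}$, every linear form $\ell$ satisfies
\begin{equation}\label{eq:pivot}
\max_{r\in C}|\ell(\phi^r)|\ge\tfrac12\max_{r\in C}|\ell(Q_{r\cdot})|.
\end{equation}

\medskip\textbf{Case 1: $w_qQ_{pq}^2\ge c_1$ for some $e,p,q$.} Apply \eqref{eq:pivot} to $\ell(\phi)=A_e\phi(p)$, for which $\ell(Q_{p\cdot})\ge c_1$. Some pivot has $\|A_e\phi_{h_1}\|_\infty\ge c_1/2$. Its score $h_1$ is strong, and Lemma~\ref{lem:step}(c) applies.

\medskip\textbf{Case 2: $w_pw_qQ_{pq}^2\ge c_1$ for some $e,p,q$.} Reversing $e$ if needed, assume that $m:=m_C\le m_B$. Let $\gamma\ge\sqrt{c_1}$ be the largest singular value of the matrix $(\sqrt{w_p}\,Q_{pq}\sqrt{w_q})_{p,q}$, with unit singular vectors $y\in\R^C$ and $y'\in\R^B$. Define
$$
\ell_t(\phi)=\sum_{q\in B}y'_q\sqrt{w_q}\,\phi(q)\quad\text{for odd }t,\qquad\ell_t(\phi)=\sum_{p\in C}y_p\sqrt{w_p}\,\phi(p)\quad\text{for even }t.
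$$
Then $\ell_{t+1}(A_{e_t}\phi)=\gamma\ell_t(\phi)$ and $|\ell_t(\phi)|\le N^{1/4}\|\phi\|_\infty$. By Lemma~\ref{lem:step}(a), $Z_t=\gamma^{1-t}\ell_t(\phi_{h_t})$ is a martingale. We have $\ell_1(Q_{r\cdot})=\gamma y_r/\sqrt{w_r}$, with $\sum_ry_r^2=1$ and $\sum_rw_r=\sqrt m$. By \eqref{eq:pivot}, we can choose a pivot with $|Z_1|\ge\gamma m^{-1/4}/2$.

Let $\tau$ be the first $t\le L$ such that $h_t$ is strong for $e_t$, and $\tau=\infty$ if there is none. Lemma~\ref{lem:step}(b) gives
\begin{equation}\label{eq:growth}
\E[W_{h_t}\1_{\tau\ge t}]\le4\rho^{t-1}.
\end{equation}
Since $\sum_{p,q}w_pw_qQ_{pq}^2\le K\gamma^2$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:step}(a) bound the conditional variance of $\ell_{t+1}(\phi_{h_{t+1}})$ by $2K\gamma^2W_{h_t}/\sqrt m$. As $\gamma^2\ge2\rho$, it follows that
$$
\E(Z_{L\wedge\tau}-Z_1)^2\le\frac{8K}{\sqrt m}\sum_{t\ge1}\left(\frac\rho{\gamma^2}\right)^{t-1}\le\frac{16K}{\sqrt m}.
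$$
By Chebyshev's inequality, $|Z_{L\wedge\tau}|\ge\gamma m^{-1/4}/4$, except with probability $256K/\gamma^2\le1/4$. If this holds and $\tau=\infty$, then $W_{h_L}\ge\gamma^{2L}/(16N)$. By \eqref{eq:growth} and Markov's inequality, this last situation has probability at most $64N2^{-L}=o(1)$. So a strong score appears with probability at least $3/4-o(1)$.

\medskip\textbf{Case 3: $dQ_{pq}^2\ge c_1$ for some $e,p,q$.} Here $d\ge2$, because $|Q_{pq}|\le4$. By \eqref{eq:residual}, there are $p_1,p_2\in C$ and $q_1\in B$ with $P^e_{p_1q_1}-P^e_{p_2q_1}\ge\frac12\sqrt{c_1/d}$. Since $dL^2\le2D$, some candidate of (T3) has all its pairs of classes $(p_1,p_2)$ and all its sets $J_b$ in class $q_1$. Given the labels, the estimates of a candidate use disjoint weights and have variance at most $2/(dL)$.

Apply Lemma~\ref{lem:select} with $k=dL^2$. With probability $1-o(1)$, one of the selected sets $J_b$ is such that
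$$
\mu(p)=\frac{\sqrt d}{|J_b|}\sum_{j\in J_b}P^e_{pz_j}\qquad\text{satisfies}\qquad\max\mu-\min\mu\ge\frac{\sqrt{c_1}}4.
$$
Given $\cG$ and $z_i=p$, the statistic $Y_{ir}$ of the corresponding test has mean $\mu(p)$. Its variance is at most $2$: the weights contribute at most $1$, and so does the sampling of $J_{br}$ without replacement. Since $c_1>32\kappa^2$, this test is promising.

\medskip\textbf{Case 4: Cases 1 and 3 do not occur, and $\sqrt d\,w_qQ_{pq}^2\ge L$ for some $e,p,q$.} Again $d\ge2$, so $m_B\ge dL$. Every candidate of (T4) has
$$
\phi_h=\frac1{\sqrt d}\sum_{a\le d}\left(Q_{z_{o_a}\cdot}-Q_{z_{o'_a}\cdot}\right),\qquad W_h\le W_0:=2+4c_1,
$$
and likewise for $\tilde h$. The scores $h$ and $\tilde h$ are independent given the labels. The $dL$ block averages are therefore independent, have variance $O(dL/m_B)$, and have the common mean
\begin{equation}\label{eq:mean4}
\sum_{q'\in B}\beta_{q'}\phi_h(q')\phi_{\tilde h}(q')=\frac1{\sqrt{dm_B}}\sum_{a>d}\left(A_e\phi_h(z_{o_a})-A_e\phi_h(z_{o'_a})\right).
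\end{equation}
The columns of $Q$ have mean zero, so there is $p'\in C$ with $|Q_{pq}-Q_{p'q}|\ge|Q_{pq}|$. For a candidate whose pairs all have classes $(p,p')$, the left-hand side of \eqref{eq:mean4} is at least $d\beta_qQ_{pq}^2\ge L\sqrt{d/m_B}$.

Apply Lemma~\ref{lem:select} with $k=d$. With probability $1-o(1)$, the selected candidate has mean at least $(L-O(\sqrt L))\sqrt{d/m_B}$. The right-hand side of \eqref{eq:mean4} is at most $2\sqrt{d/m_B}\,\|A_e\phi_h\|_\infty$. Hence $\|A_e\phi_h\|_\infty\ge L/4$, while $W_h\le W_0$, and the selected score is strong.

\medskip\textbf{Case 5: none of the previous cases occurs.} The second term of \eqref{eq:reduced} is now at most $\sqrt L$, so the first term tends to infinity. Moreover $(w_p\vee1)(w_q\vee1)(Q^e_{pq})^2\le c_1$ for all $e,p,q$, so $\|A_e\|_w=O(1)$ by \eqref{eq:opnorm}. Let $\cE$ be the event that no test of (T1) has a strong score. We assume that $\P(\cE)\ge1/2$ and derive a contradiction.

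Call a random variable $\xi$ \textit{tight} if, for every $\varepsilon>0$, there is a constant $c(K,\varepsilon)$ with $\P(\cE\cap\{|\xi|>c(K,\varepsilon)\})\le\varepsilon$. A deterministic tight quantity is $O(1)$. We show by induction that, for every tree $T$ of size at most $t_K$ met in (T1),
\begin{equation}\label{eq:induction}
W_{h_T}\quad\text{and}\quad\|\phi_{h_T}-f_T\|_w\quad\text{are tight.}
\end{equation}
This implies $\|f_T\|_\infty=O(1)$, because $\|f_T\|_\infty\le W_{h_T}^{1/2}+\|\phi_{h_T}-f_T\|_w$.

Let $T=(e;T_1,\dots,T_k)$. We first check that $W_{g_T}$ and $\|A_e\phi_{g_T}-f_T\|_w$ are tight. For $k=0$, this holds by convention. For $k\ge1$, let $\xi_l=\E[h_{T_l}(j)]-\bar h_{T_l}$ be the centring error. Its conditional second moment is at most $W_{h_{T_l}}/m_B$. The constant vector $1$ on $B$ has $\|1\|_w^2\le\sqrt{m_B}+K$, so $\|\xi_l1\|_w$ is tight. Given $z_j$ and the past, the scores $h_{T_l}(j)$ are independent, since they use disjoint groups. Therefore
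$$
\psi(q):=\E[g_T(j)\mid z_j=q]=\prod_l\left(\phi_{h_{T_l}}(q)+\xi_l\right),\qquad
\E[g_T(j)^2\mid z_j=q]\le\prod_l2\left(W_{h_{T_l}}+\xi_l^2\right).
$$
Hence $W_{g_T}$ is tight. All the factors of $\psi$ and of $\prod_lf_{T_l}$ have tight supremum norms. Replacing them one at a time shows that $\|\psi-\prod_lf_{T_l}\|_w$ is tight. Since $A_e\phi_{g_T}=A_e\psi$ and $\|A_e\|_w=O(1)$, so is $\|A_e\phi_{g_T}-f_T\|_w$.

By Lemma~\ref{lem:step}(a), the conditional mean of $\|\phi_{h_T}-A_e\phi_{g_T}\|_w^2$ is at most $2K^2c_1W_{g_T}$. The event that $g_T$ is not strong for $e$ depends only on the past and contains $\cE$. On this event, Lemma~\ref{lem:step}(b) bounds the conditional mean of $W_{h_T}$ by $\rho W_{g_T}$. The conditional Markov inequality now gives \eqref{eq:induction}.

For large $N$ we have $\log\log N\ge t_K$, so $\|f_T\|_\infty=O(1)$ for all trees of size at most $t_K$. Lemma~\ref{lem:small} gives $\sup_T\|f_T\|_\infty^{1/|T|}=O(1)$, a contradiction. Thus $\P(\cE)<1/2$, and Lemma~\ref{lem:step}(c) completes the proof. \qed

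\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $w_p$ and $f_T$ have their original meaning. We prove a bound with two parameters, which also gives Corollary~\ref{cor:fixed}.

\begin{prop}\label{prop:lower}
Suppose that Assumption~\ref{ass:family} holds. Condition on the cells of the nodes, and assume that $n_C\ge1$ and $N_C\le2n_C$ for all $C\in\cC$. Let $\lambda,\theta>0$ satisfy, for all $T,e,p,q,C$,
\begin{equation}\label{eq:twopar}
\|f_T\|_\infty\le\lambda^{|T|},\quad|Q^e_{pq}|\le\theta,\quad w_q(Q^e_{pq})^2\le\lambda\theta,\quad w_pw_q(Q^e_{pq})^2\le\lambda^2,\quad\lambda\le\theta\sqrt{n_C}.
\end{equation}
Then every function $x$ of $(z_1,z_2)$ and every polynomial $f$ of degree at most $D$ satisfy
$$
\Cov(x,f(X))^2\le3\eta\,\Var(x)\Var(f(X)),\qquad\text{where }\ \eta=10^4K^3\,\frac{\lambda^2}{\sigma_0^2}\,\exp\left(\frac{48\,\theta\sqrt D}{\sigma_0}\right).
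$$
\end{prop}

To deduce Theorem~\ref{thm:lower}, we may assume that $0<\Lambda_D(\cC)\le\sigma_0/200$. Indeed, $X$ is independent of the labels if the index is zero, and the bound is trivial if the index is larger. Take $\lambda=\Lambda_D(\cC)$ and $\theta=\lambda/\sqrt D$. Then \eqref{eq:twopar} follows from \eqref{eq:index} and $D\le n_C$, and we conclude because $3\exp(48/200)\le4$.

We now prove the proposition. We may assume that $\E x=0$, $\E x^2=1$, $\E f(X)=0$ and $\eta\le1/2$.

\subsection{Reduction to the matrix of means}

An \textit{entry} is a pair of distinct nodes, ordered in the directed case and unordered otherwise. Let $S(z)=(P_{z_iz_j})$ be the array of means, indexed by the entries. Let $F(s)$ be the expectation of $f(X)$ when the weights are independent with means $s$. In each of the three families, $F$ is a polynomial of degree at most $D$, and $\E[xf(X)]=\E[xF(S(z))]$.

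For a single weight of mean $s$ and variance $V(s)$, Parseval's identity reads
$$
\E f^2=\sum_{k\geq 0}\frac{V(s)^k}{k!}F^{(k)}(s)^2.
$$
This is the Hermite expansion in the Gaussian case and the Charlier expansion in the Poisson case. In the Bernoulli case, $F$ is affine and the identity is immediate. Taking tensor products, we get
\begin{equation}\label{eq:parseval}
\E f(X)^2\ge\sum_\nu\frac{\sigma_0^{2|\nu|}}{\nu!}\ \E\left[\partial^\nu F(S(z))^2\right],
\end{equation}
where $\nu$ ranges over the multi-indices on the entries. We will construct functions $u_\nu(z)$ such that
\begin{equation}\label{eq:certificate}
\E[xF(S(z))]=\sum_{|\nu|\le D}\frac1{\nu!}\ \E\left[u_\nu(z)\,\partial^\nu F(S(z))\right].
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:parseval}, it will then suffice to prove that
\begin{equation}\label{eq:goal}
\sum_{|\nu|\le D}\frac{\E\,u_\nu^2}{\nu!\,\sigma_0^{2|\nu|}}\le3\eta.
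\end{equation}

\subsection{Resampling the labels one at a time}

Let $z'$ be an independent copy of $z$, with the same cells. Consider a term $\E[g(z,z')H(S(z))]$, where $H$ is a polynomial and $g$ does not depend on $z'_j$. To \textit{process} the node $j$, we first exchange $z_j$ and $z'_j$, which preserves the expectation. This replaces $z_j$ by $z'_j$ in $g$, and changes the entries of $S$ that contain $j$. By \eqref{eq:anova}, an entry between $j$ and another node $k$ increases by
\begin{equation}\label{eq:four}
a^e_{z'_j}-a^e_{z_j}+Q^e_{z'_jz_k}-Q^e_{z_jz_k},
\end{equation}
where $e$ is its type as seen from $j$. We then expand $H$ around $S(z)$ by Taylor's formula, which is exact, and we expand the powers of \eqref{eq:four}. In each resulting term, the coefficient is multiplied by some \textit{$a$-factors} and some \textit{$Q$-factors} taken from \eqref{eq:four}, and $H$ is differentiated once for each factor, along the corresponding entry. We call $k$ the \textit{target} of such a factor.

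Start from $\E[xF(S(z))]$, and declare nodes $1$ and $2$ active. In each term, process the smallest active node that has not yet been processed, and activate the targets of all new $Q$-factors. Repeat until all active nodes are processed. Each node is processed at most once in a given term, so $z'_j$ is absent from the coefficient when $j$ is processed, and the procedure ends.

A factor is specified by an entry and one of eight \textit{marks}: the endpoint being processed, and one of the four terms of \eqref{eq:four}. A final term is determined by the multiplicities $\omega$ of the pairs (entry, mark), and it equals
$$
\frac1{\omega!}\ \E\left[g_\omega(z)\,\partial^{\nu(\omega)}F(S(z))\right],\qquad g_\omega(z)=\pm\,\E\left[x(z'_1,z'_2)\,\Pi_\omega(z,z')\ \middle|\ z\right].
$$
Here $\nu(\omega)$ is obtained by forgetting the marks, and $\Pi_\omega$ is the product of the factors after all substitutions. Terms with $|\nu(\omega)|>D$ vanish. This proves \eqref{eq:certificate}, with $u_\nu=\sum_{\omega}(\nu!/\omega!)\,g_\omega$, where the sum is over the final terms with $\nu(\omega)=\nu$. By the multinomial theorem,
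\begin{equation}\label{eq:eight}
\|u_\nu\|_{L^2}\le8^{|\nu|}\max_{\nu(\omega)=\nu}\|g_\omega\|_{L^2}.
\end{equation}
Note that $u_0=\E x=0$.

\subsection{Bounding one term}

Fix a final term $\omega$ and let $\nu=\nu(\omega)$. Let $V$ be the set of endpoints, other than $1$ and $2$, of the entries in $\nu$, and let $v=|V|$. Every node of $V$ is the target of a factor, so $|\nu|\ge v$. Writing $C(j)$ for the cell of node $j$, we claim that
\begin{equation}\label{eq:term}
\|g_\omega\|_\infty\le(K\lambda)^v\,\theta^{|\nu|-v}\prod_{j\in V}n_{C(j)}^{-1/2}.
\end{equation}

Let $U\subset V$ be the set of processed nodes other than $1$ and $2$. Call the variables $z'_j$, $j\in U$, \textit{free}, and fix the values of all the other variables. Since $\E|x|\le1$, it suffices to bound the expectation of $\Pi_\omega$ over the free variables. View the $Q$-factors as the edges of a multigraph on the variables. It has no loop. A node $k\in U$ was activated by a $Q$-factor which, in $\Pi_\omega$, joins $z'_k$ to $z_j$ or $z'_j$ for a node $j$ processed earlier. Hence every free variable is connected to a fixed one.

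Let $s$ be the number of $Q$-factors and $t$ the number of $a$-factors, so that $s+t=|\nu|$. An $a$-factor with target $k$ equals $n_{C(k)}^{-1/2}f_e$, evaluated at one variable. Each node of $V\setminus U$ is the target of an $a$-factor. We keep one coefficient $n_{C(k)}^{-1/2}$ for each such node, and bound each of the other $t-v+|U|$ coefficients by $\theta/\lambda$. Since $\beta_q=w_q/\sqrt{n_B}$ for $q\in B$, the expectation of $\Pi_\omega$ is at most, in absolute value,
\begin{equation}\label{eq:prefactor}
\left(\frac\theta\lambda\right)^{t-v+|U|}|\Sigma|\ \prod_{j\in V}n_{C(j)}^{-1/2}.
\end{equation}
Here $\Sigma$ is the sum, over the values $(q_j)_{j\in U}$ of the free variables, of $\prod_jw_{q_j}$ times the product of the $Q$-factors and of the profiles $f_e$.

We show that
\begin{equation}\label{eq:Sigma}
|\Sigma|\le(K\lambda/\theta)^{|U|}\,\theta^s\lambda^t
\end{equation}
for every sum of this form with $|U|$ free variables, all connected to fixed ones, with $s$ $Q$-factors, and with any profiles $f_T$ of total size $t$. We argue by induction on $|U|$.

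Suppose that a free variable belongs to exactly one $Q$-factor, and sum over it. If it carries no profile, the result is zero, because $A_e$ vanishes on constants. If it carries $f_{T_1},\dots,f_{T_k}$, the result is the profile $f_{(e;T_1,\dots,T_k)}$ at the other end of the edge. The triple $(|U|,s,t)$ becomes $(|U|-1,s-1,t+1)$, which does not increase the right-hand side of \eqref{eq:Sigma}. The remaining free variables are still connected to fixed ones, so the induction hypothesis applies.

Otherwise, every free variable belongs to at least two $Q$-factors. Set $\tilde w_p=1\vee(\theta w_p/\lambda)$. Conditions \eqref{eq:twopar}, applied to $e$ and $\bar e$, give $|Q^e_{pq}|\le\theta(\tilde w_p\tilde w_q)^{-1/2}$. Each free variable therefore contributes at most $\sum_qw_q/\tilde w_q\le K\lambda/\theta$. Each $Q$-factor contributes $\theta$, and the profiles contribute at most $\lambda^t$. This proves \eqref{eq:Sigma}. Inserting it in \eqref{eq:prefactor} gives \eqref{eq:term}.

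For $v=0$ and $|\nu|\ge1$, we use a different bound. By \eqref{eq:twopar} and $n_C\geq1$, every factor has supremum norm at most $\theta$ and $L^2$ norm at most $K\lambda$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:v0}
\|g_\omega\|_{L^2}\le\|\Pi_\omega\|_{L^2}\le K\lambda\,\theta^{|\nu|-1}.
\end{equation}

\subsection{Summation}

Write $\lambda_0=\lambda/\sigma_0$, $\theta_0=\theta/\sigma_0$ and $|\nu|=v+r$, with $0\le r\le D$. Since $\sum_jn_{C(j)}^{-1}=\sum_CN_C/n_C\le2K$, we have
$$
\sum_{|V|=v}\ \prod_{j\in V}n_{C(j)}^{-1}\le\frac{(2K)^v}{v!}.
$$
For a given $V$ there are at most $(v+2)^2$ available entries, so the sum of $1/\nu!$ is at most $(v+2)^{2(v+r)}/(v!\,r!)$. Also, since $r!\le D^r$ for $r\le D$, every $y\ge0$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{r\le D}\frac{y^{2r}}{r!}\le\sum_{r\ge0}\left(\frac{(y\sqrt D)^r}{r!}\right)^2\le\exp(2y\sqrt D).
\end{equation}
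For $v\ge1$, we use $v+2\le3v$ and $v^v/v!\le\exp(v)$. By \eqref{eq:eight}, \eqref{eq:term} and \eqref{eq:bessel}, these terms contribute to \eqref{eq:goal} at most
$$
\sum_{v\ge1}\frac{\left(128K^3\lambda_0^2\,(3v)^2\right)^v}{v!^2}\sum_{r\le D}\frac{(24\,\theta_0v)^{2r}}{r!}\le\sum_{v\ge1}\eta^v\le2\eta.
$$
For $v=0$ there are at most two available entries. By \eqref{eq:eight}, \eqref{eq:v0} and \eqref{eq:bessel}, these terms contribute at most
$$
\sum_{r=1}^D\frac{128^r}{r!}K^2\lambda_0^2\,\theta_0^{2(r-1)}\le128K^2\lambda_0^2\exp\left(24\,\theta_0\sqrt D\right)\le\eta.
$$
This proves \eqref{eq:goal} and Proposition~\ref{prop:lower}. \qed

\section{Proof of Corollary~\ref{cor:fixed}}\label{app:cor}

Here implicit constants may depend on $P$ and on the exponents. Both $\sigma$ and $\sigma_0$ are positive constants. There is $\delta>0$ such that, for large $N$ and every partition, $w_q\ge N^\delta$ if $q$ is visible, and $w_q\le\varepsilon:=N^{-\delta}$ otherwise.

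Suppose that $\cC$ is not blocking. There are a type $e=(C,B,\pm)$, classes $p,p'\in C$ and a visible class $q\in B$ with $P^e_{pq}\ne P^e_{p'q}$. By \eqref{eq:anova}, the largest of $|a^e_p|$, $|a^e_{p'}|$, $|Q^e_{pq}|$ and $|Q^e_{p'q}|$ is bounded away from zero. Since $\sqrt{n_B}\ge w_q\ge N^\delta$, the index $\Lambda_1(\cC)$ is at least of order $N^{\delta/2}$. By Theorem~\ref{thm:upper}, the output of the algorithm is a blocking partition with probability tending to one. This proves the first statement.

Suppose that $\cC$ is blocking. In each cell $C$, choose a class $p_C$ with the largest exponent; it is visible. For $e=(C,B,\pm)$, let $R_{pq}=P^e_{pq}-P^e_{p_Cp_B}$. If $q$ is visible, then $P^e_{pq}=P^e_{p_Cq}=P^e_{p_Cp_B}$, so $R_{pq}=0$. The same holds if $p$ is visible. Therefore, with sums over the classes $p'\in C$ and $q'\in B$ that are not visible,
$$
a^e_p=\sum_{p',q'}R_{p'q'}(\1_{p=p'}-\beta_{p'})\,\beta_{q'},\qquad Q^e_{pq}=\sum_{p',q'}R_{p'q'}(\1_{p=p'}-\beta_{p'})(\1_{q=q'}-\beta_{q'}).
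$$
In these sums, $\beta_{p'}\le\varepsilon/\sqrt{n_C}$ and $\beta_{q'}\le\varepsilon/\sqrt{n_B}$. For $p\in C$, let $s_p=\varepsilon/\sqrt{n_C}$ if $p$ is visible, and $s_p=1$ otherwise. Then
$$
s_p\le1,\qquad w_ps_p\le\varepsilon,\qquad Q^e_{pq}=O(s_ps_q),\qquad\|f_e\|_\infty=O(\varepsilon).
$$
In particular $\|A_e\phi\|_\infty=O(\varepsilon)\|\phi\|_\infty$, so $\|f_T\|_\infty\le O(\varepsilon)^{|T|}$ by induction. Conditions \eqref{eq:twopar} thus hold with a constant $\theta$ and with $\lambda=O(\varepsilon)$. For $D\le c\log^2N$, Proposition~\ref{prop:lower} gives $\eta=O(N^{-2\delta+O(\sqrt c)})$. The second statement follows by taking $c$ small enough. \qed

\end{document}
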